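# With Symmetric Noise, the Edge of Linear Separability Is Distribution-Free for Three Classes but Not for Four

Claude

*Autonomous unpublished manuscript*

## Abstract

Beck, Levi and Bar Sinai traced grokking in binary logistic regression to a critical ratio $d/N=1/2$ of noise dimensions to samples. By Wendel's theorem, this ratio is the same for every symmetric noise density. We determine how far this universality extends, using the version of their model with $K$ equally likely classes and one signal weight. For three classes it survives: we give an exact formula for the probability of separability, valid for every symmetric density, whose critical ratio is $5/12$. For every $K\ge4$ it fails: the critical ratios of symmetric Gaussian mixtures with $O(d)$ components fill an interval. The failure is polynomially large in $K$. Gaussian noise has critical ratio $O(\log K/K)$, while a clustered symmetric mixture has critical ratio at least $1/(8\sqrt K)$.

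## 1. Introduction

A model that groks fits its training set long before it generalizes (Power et al., 2022). Solvable examples help to explain this behavior, especially when their predictions do not depend on the details of the data.

Beck, Levi and Bar Sinai (2025) gave such an example. A linear classifier receives one coordinate that determines a binary label, and $d$ coordinates of noise. Gradient descent generalizes perfectly exactly when the noise alone cannot separate the $N$ training samples, and grokking appears near the boundary between the two outcomes. They locate this boundary at $\lambda=d/N=1/2$ and observe, in their Appendix G, that it is the same for all symmetric noise distributions.

We ask whether the boundary remains distribution-free when there are more than two classes. The usual proof counts the regions of a hyperplane arrangement. It does not apply, because the decision regions of a multiclass classifier do not form one. Throughout, the $K$ classes are equally likely, and the noise has a density and is independent of the label.

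Our contributions are the following.

1. For $K=3$ and symmetric noise, we find the exact probability of separability for all $N$ and $d$. It does not depend on the distribution, and the critical point is $5/12$ (Theorem 2).
2. For every $K\ge4$, we show that the critical points of symmetric Gaussian mixtures fill an interval of positive length (Theorem 4). No analogue of Wendel's law exists there, even asymptotically.
3. We construct symmetric noise with critical point at least $1/(8\sqrt K)$, compared with $O(\log K/K)$ for Gaussian noise (Theorem 5).
4. We show that symmetry cannot be dropped when $K=3$ (Proposition 6).

Together, these say that *under symmetric noise, the critical point is distribution-free if and only if there are at most three classes.*

Section 3 sets up the model and proves this dichotomy. Section 4 studies the clustered example, Section 5 treats asymmetric noise, and Section 6 discusses limitations. The appendices compute the critical point of a Gaussian mixture.

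## 2. Related Work

Later work on linear and nearly linear models of grokking has varied the objective or the parametrization. Examples are logit regularization, which moves the binary threshold to $\lambda=1$ (Beck et al., 2026), a bilinear signal weight (Gning and Dohmatob, 2026), and a bias driven by imbalanced support vectors (Vedantam et al., 2026).

The binary distribution-free law is due to Wendel (1962) and Cover (1965). Kabluchko et al. (2017) obtained related laws from reflection arrangements. Counting regions through the Euler characteristic goes back to Zaslavsky (1975), and Montúfar et al. (2022) used it to bound the number of regions of maxout networks. Our three-class proof uses the same tool. De Loera and Hogan (2020) bounded multiclass separability through Tverberg-type theorems. We know of no earlier exact three-class law, or proof of non-universality from four classes on.

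For unstructured data, multiclass capacity was studied by physics methods as the capacity of the Potts perceptron (Nadal and Rau, 1991; Gerl and Krey, 1994). Loureiro et al. (2021) and Asgari et al. (2025) give rigorous asymptotics for multiclass learning with Gaussian data. We do not claim the Gaussian critical point as new. We need mixtures whose number of components grows with $d$, and for those we give a direct proof. The resulting formula has the form familiar from conic geometry (Amelunxen et al., 2014) and manifold capacity (Chung et al., 2018).

## 3. The Critical Point in Multiclass Classification

### 3.1 Model setup

The labels $y_1,\dots,y_N$ are independent and uniform on $\{1,\dots,K\}$. The noise vectors $x_i\in\mathbb R^d$ are drawn independently from a law $\nu$ with a density, independently of the labels. We call $\nu$ *symmetric* if $x$ and $-x$ have the same law.

A noiseless one-hot signal enters through a single weight $b$. Class $k$ also has a noise weight $S_k\in\mathbb R^d$, the $k$th column of a matrix $S$. The logits are $b\,\mathbb 1\{k=y\}+S_k\cdot x$. We run gradient flow from $(S,b)=0$ on the cross-entropy loss

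$$\mathcal L(S,b)=\frac1N\sum_{i=1}^N\log\Big(1+\sum_{k\ne y_i}e^{-b-(S_{y_i}-S_k)\cdot x_i}\Big).$$

For $K=2$ this is the model of Beck et al. (2025), up to signs and a constant rescaling.

Put $n=K-1$, and define

$$H=\Big\{z\in\mathbb R^K:\sum_kz_k=0\Big\},\qquad C_y=\{z\in H:z_y\ge z_k\text{ for all }k\}.$$

We write $\mathbf 1_P$ for the indicator vector of a set of classes and $\mathbf 1_k$ for that of one class. Only differences of logits matter, so we take the rows of $S$ in $H$. The flow preserves this condition.

**Definition.** The training set is *separable* if some $S$ has $S^\top x_i\in\operatorname{int}C_{y_i}$ for all $i$. A family of noise laws $(\nu_d)$ has *critical point* $\lambda_c$ if, as $d/N\to\lambda$ with $K$ fixed and $N\to\infty$, the probability $P_{\rm sep}$ of separability tends to $0$ for $\lambda<\lambda_c$ and to $1$ for $\lambda>\lambda_c$.

### 3.2 Separability still decides between generalizing and over-fitting

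The criterion of Beck et al. (2025, Prop. 3.2) carries over.

**Proposition 1.** *If the training set is not separable, then $\|S\|/b\to0$ and the test accuracy tends to $1$. If it is separable, then $\|S\|/b$ is bounded away from $0$. In that case the test error is also bounded away from $0$, provided $\nu$ has full support.*

*Proof.* Let $a_{ik}=x_i(\mathbf 1_{y_i}-\mathbf 1_k)^\top$ for $k\neq y_i$. The flow has the form

$$\dot b=\sum\alpha_{ik},\qquad \dot S=\sum\alpha_{ik}a_{ik},$$

with positive continuous coefficients $\alpha_{ik}(S,b)$. Hence $\|S\|\le b\max\|a_{ik}\|$. It follows that $b\to\infty$, since $\dot b$ is bounded below on bounded sets.

In the inseparable case, every $S$ has some $\langle a_{ik},S\rangle\le0$. With $\gamma=\log(2NK)$ and $b\geq 0$, this gives

$$\mathcal L(S,b)\ge e^{-b}/(2N)\ge\mathcal L(0,b+\gamma).$$

By convexity, $\langle\nabla\mathcal L(S,b),(S,-\gamma)\rangle\ge0$, that is, $\langle S,\dot S\rangle\le\gamma\dot b$. So $\|S\|^2\le2\gamma b$.

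In the separable case, choose $U$ of unit norm with $\langle a_{ik},U\rangle\ge M>0$ for all $i,k$. Then $\|S\|\ge\langle U,S\rangle\ge Mb$, so $S/b$ stays in a compact set of nonzero matrices with rows in $H$. On that set, the probability that a wrong logit exceeds the correct one is lower semicontinuous. Under full support it is also positive, and hence bounded below. ∎

The rest of the paper is therefore about $P_{\rm sep}$.

### 3.3 Three classes obey a Wendel-type law

For two classes, the Wendel–Cover theorem gives $P_{\rm sep}=\mathbb P(\mathrm{Bin}(N-1,\frac12)<d)$ for every density. The following is its three-class counterpart.

**Theorem 2.** *Let $K=3$ and let $\nu$ be symmetric with a density. Give each of $N$ indices, independently, one of the marks $0,1,2,3$ with probability $1/6$ each, or no mark with probability $1/3$. Let $N_j$ count mark $j$, and put*

$$r=(d-N_0)_+,\qquad D=\Big(\sum_{j=1}^3(r-N_j)_+-r\Big)_+.$$

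*Then, for all $N,d\geq1$,*

$$P_{\rm sep}=\mathbb E\,(-1)^{N_1+N_2+N_3+D}.\tag{1}$$

*Moreover, uniformly in $d$, with independent binomials and an absolute constant $c_0>0$,*

$$P_{\rm sep}=\mathbb P\Big(\mathrm{Bin}(N-1,\tfrac12)+\mathrm{Bin}(N,\tfrac13)<2d\Big)+O(e^{-c_0N}).\tag{2}$$

*In particular, the critical point is $5/12$.*

*Proof of (1).* By symmetry we may multiply each $x_i$ by an independent uniform sign $s_i$. Let $\ell_j\subset H$ be the line on which the two coordinates other than $j$ agree. For every $z\in H$,

$$\frac16\sum_{s=\pm1}\sum_{y=1}^3\mathbb 1\{sz\in\operatorname{int}C_y\}
=\frac13-\frac16\sum_{j=1}^3\mathbb 1\{z\in\ell_j\}+\frac16\mathbb 1\{z=0\}.\tag{3}$$

Indeed, the double sum counts strict maxima and strict minima of $z$. There are two if the coordinates are distinct, one if exactly two agree, and none if $z=0$.

Let $\chi$ be the combinatorial Euler characteristic (van den Dries, 1998, Ch. 4). It is a linear functional on the span of indicators of polyhedra. It equals $(-1)^j$ on a nonempty relatively open convex polyhedron of dimension $j$.

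The separating matrices form an open polyhedral cone in the space $H^d$ of dimension $2d$. So the indicator of separability equals

$$\chi\Big(S\mapsto\prod_i\mathbb 1\{s_iS^\top x_i\in\operatorname{int}C_{y_i}\}\Big).$$

Fix the $x_i$, average over signs and labels using (3), and expand the product. The absolute values of the coefficients in (3) are the marking probabilities. Thus the conditional probability of separability is

$$\mathbb E\,(-1)^{N_1+N_2+N_3+\dim V}.$$

Here $V$ is the subspace of matrices with $S^\top x_i=0$ at mark $0$ and $S^\top x_i\in\ell_j$ at mark $j\geq1$.

To find $\dim V$, use the coordinates $(v_1,v_2,v_3)=(S_2-S_3,\,S_3-S_1,\,S_1-S_2)$. Let $U_0$ be the orthogonal complement of the points with mark $0$. Let $U_j\subset U_0$ consist of the vectors also orthogonal to the points with mark $j$. Then

$$V=\{(v_1,v_2,v_3)\in U_1\times U_2\times U_3:v_1+v_2+v_3=0\}.$$

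For Gaussian points, $\dim U_0=r$. Given $U_0$, the $U_j$ are independent uniform subspaces of dimensions $(r-N_j)_+$. Their sum almost surely has dimension $\min(r,\sum_{j=1}^3\dim U_j)$, so $\dim V=D$. The exceptional configurations have Lebesgue measure zero, so the same holds under $\nu$.

*Proof of (2).* First let $d\ge3N/8$. For $j=1,2,3$ we have $N_0+N_j\sim\mathrm{Bin}(N,1/3)$, so all three counts are at most $d$ outside an exponentially unlikely event. Then

$$D=(2d-T)_+,\qquad T=2N_0+N_1+N_2+N_3.$$

The sign in (1) is then $1$ if $T\le2d$ and $(-1)^T$ if $T\ge2d$.

Each index contributes to $T$ with generating function

$$\frac13+\frac u2+\frac{u^2}6=\frac{1+u}2\cdot\frac{2+u}3.$$

So $T$ has the law of $T'+\xi$, where $T'$ is the sum of binomials in (2) and $\xi$ is an independent fair bit. Averaging the sign over $\xi$ gives $1$ if $T'<2d$ and $0$ otherwise.

For $d<3N/8$, both probabilities in (2) are at most their values at $\lceil3N/8\rceil$. For $P_{\rm sep}$ this holds for Gaussian noise, and hence for all $\nu$ by (1). Those values are exponentially small, because $\mathbb ET'=5N/6-1/2$. Finally, the law of large numbers places the transition at $2\lambda=5/6$. ∎

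By the central limit theorem, $P_{\rm sep}=\Phi\big((12d-5N)/\sqrt{17N}\big)+o(1)$, where $\Phi$ is the standard normal distribution function. The critical window is therefore distribution-free as well.

### 3.4 Mixture noise and the cost of a cone

To show that universality fails, we need many noise laws whose critical points can be computed.

For a closed convex cone $A$ in a Euclidean space $E$, define its *cost*

$$\kappa(A)=\mathbb E\operatorname{dist}^2(g,A),\qquad g\sim\mathcal N(0,I_E).$$

This is the statistical dimension of the polar cone. We use the following standard facts (Amelunxen et al., 2014).

- Cost is additive over products.
- $\kappa(A)+\kappa(A^*)=\dim E$, where $A^*=\{v:\langle v,z\rangle\ge0\text{ for all }z\in A\}$.
- For polyhedral $A$, the cost is the expected codimension of the smallest face containing the projection of $g$ onto $A$.

Cost is also continuous under pointwise convergence of distance functions, by dominated convergence.

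Write $\delta_K=\kappa(C_y)$, with $\delta_1=0$. Then

$$\delta_2=\frac12,\qquad\delta_3=\frac56,\qquad\delta_4=1+\frac{\arccos(23/27)}{2\pi}>\frac{13}{12}.\tag{4}$$

For $K=3$, the cone is a $120^\circ$ sector, and codimensions $0,1,2$ have probabilities $\frac13,\frac12,\frac16$.

For $K=4$, the polar cone is the corner of a regular tetrahedron. The apex thus has probability $\omega=\arccos(23/27)/(4\pi)$, and each of the three edges has probability $\frac12\cdot\frac16$. The interior has probability $\frac14$, leaving $\frac12-\omega$ for the facets. So $\delta_4=1+2\omega$. The inequality in (4) follows from $23/27<\cos(\pi/6)$.

Now consider a block of $m$ correlated samples. For a positive definite $m\times m$ matrix $\Sigma=RR^\top$, with $R\in\mathbb R^{m\times r}$, define

$$c(\Sigma)=\mathbb E\,\kappa\big(\{\zeta\in H^r:(R\zeta)_j\in s_jC_{y_j}\text{ for all }j\}\big).\tag{5}$$

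The expectation is over independent uniform signs and labels. Changing $R$ only rotates the cone and adds or removes unconstrained directions, so $c$ is well defined. We have $0<c(\Sigma)<mn$ and $c(I_m)=m\delta_K$. Deleting a sample cannot increase $c$.

Fix $u_1,\dots,u_m\in\mathbb R^m$ and $\eta>0$. For $k\in\mathbb Z_{\ge0}^m$, let $\Sigma_k$ be $\eta^2I$ plus the Gram matrix of a list with $k_j$ copies of $u_j$. For positive rates $t=(t_1,\dots,t_m)$ with sum $|t|$, put

$$F(t)=\mathbb E\,c(\Sigma_k),\qquad k_j\sim\mathrm{Poisson}(t_j)\text{ independent}.$$

An empty block has cost $0$. Given matrices $\Gamma_1,\dots,\Gamma_G\in\mathbb R^{d\times m}$, let $\nu_d$ be the law of

$$x=s\,(\Gamma_gu_j+\eta\xi).\tag{6}$$

Here $s$ is a uniform sign, $g$ is uniform on $\{1,\dots,G\}$, $j$ has probability $t_j/|t|$, and $\xi\sim\mathcal N(0,I_d)$, all independent. This is a symmetric Gaussian mixture with full support.

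**Proposition 3.** *For $G=\lceil nd/F(t)\rceil$, there are deterministic matrices $\Gamma_g$ for which (6) has critical point*

$$\lambda_c=\frac{F(t)}{n|t|}.\tag{7}$$

*The same holds if the signs are omitted from both (5) and (6).*

The proof is in Appendices A and B. Taking all $u_j=0$ gives the Gaussian critical point

$$\lambda_K^{\rm G}=\frac{\delta_K}{K-1}.$$

It equals $5/12$ for $K=3$, in agreement with Theorem 2, and about $0.3626$ for $K=4$.

The right side of (7) is continuous in $t$. It tends to $\lambda_K^{\rm G}$ as $t\to0$, because $F(t)=|t|\delta_K+O(|t|^2)$. So whenever a value is attained in (7), every value between it and $\lambda_K^{\rm G}$ is attained too.

### 3.5 Collecting the pieces: why does the law stop at three classes?

**Theorem 4.** *For every $K\ge4$ there is an interval of positive length, with endpoint $\lambda_K^{\rm G}$, each point of which is the critical point of a family of symmetric Gaussian mixtures with $O(d)$ components.*

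We show that a universal critical point would force a recursion on the numbers $\delta_s$, which $\delta_2$ and $\delta_3$ satisfy but $\delta_4$ does not. The transformation in Step 2 is modeled on channel polarization (Arıkan, 2009).

*Proof.* **Step 1: one exceptional block suffices.** Suppose $c(\Sigma)\ne m\delta_K$ for some positive definite $m\times m$ matrix $\Sigma$. For small $\eta$, choose vectors $u_j$ with Gram matrix $\Sigma-\eta^2I$. Then

$$e^{|t|}\big(F(t)-|t|\delta_K\big)=\sum_k\big(c(\Sigma_k)-|k|\delta_K\big)\prod_j\frac{t_j^{k_j}}{k_j!}.$$

This entire function has a nonzero coefficient at $k=(1,\dots,1)$, so it is nonzero at some positive $t$. Proposition 3 and the remark after it then give the theorem.

Assume therefore, for a contradiction, that

$$c(\Sigma)=m\delta_K\quad\text{for all }m\text{ and all positive definite }\Sigma.\tag{8}$$

**Step 2: a conservation law.** Let $GL_m(\mathbb R)$ act on $H^m$ by mixing its $m$ factors. Call a random cone $\mathcal A\subset H^m$ *rigid* if $\mathbb E\kappa(T\mathcal A)$ is the same for all $T\in GL_m(\mathbb R)$. By (8), $\prod_js_jC_{y_j}$ is rigid.

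Suppose $\mathcal A$ is rigid and $T_\varepsilon\mathcal A\to\mathcal A'$ in every outcome, for deterministic invertible $T_\varepsilon$. Then $TT_\varepsilon\mathcal A\to T\mathcal A'$ for each $T$. So $\mathcal A'$ is rigid, with the same expected cost.

For polyhedral cones $A,B\subset H$, let $B-A=\{z'-z:z'\in B,\ z\in A\}$. As $\varepsilon\downarrow0$,

$$\{(z,\zeta):z\in A,\ z+\varepsilon\zeta\in B\}\longrightarrow(A\cap B)\times(B-A).\tag{9}$$

Every limit point lies in the right side, since $A$, $B$ and $B-A$ are closed. Conversely, take $z\in A\cap B$ and $\zeta=z_B-z_A$ with $z_A\in A$, $z_B\in B$. Then $(z+\varepsilon z_A,\zeta)$ lies in the left side.

The left side of (9) is an image of $A\times B$ under $GL_2(\mathbb R)$. In a rigid product, we may thus replace two factors $A,B$ by $A\cap B$ and $B-A$, preserving rigidity and expected cost.

Call a random cone *derived* if it is built from independent copies of $sC_y$ by these two operations, using each copy once. For independent derived cones, we have shown that

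$$\mathbb E\Delta(A,B)=0,\qquad\Delta(A,B)=\kappa(A\cap B)+\kappa(B-A)-\kappa(A)-\kappa(B).\tag{10}$$

Let $\mathcal V$ be the total variation closure of the linear span of the laws of derived cones. Both $\mathbb E\Delta(A,B)$ and the law of $B-A$ are bilinear and continuous in the laws of independent $A$ and $B$. So, whenever those two laws lie in $\mathcal V$, (10) holds and the law of $B-A$ lies in $\mathcal V$.

**Step 3: random rays.** For a nonempty proper set $P$ of classes, let $\mathsf r_P$ be the ray spanned by the projection of $\mathbf 1_P$ onto $H$. Note that $\mathsf r_{P^c}=-\mathsf r_P$.

Consider $A_m=\bigcap_{j\le m}s_jC_{y_j}$. Let $P$ and $P'$ be the sets of labels that occur with sign $+$ and with sign $-$. There are three cases.

- If $P\cap P'\ne\emptyset$, or if one of the two sets contains every class, then $A_m=\{0\}$.
- If $P$ and $P'$ are nonempty and partition the classes, then $A_m=\mathsf r_P$. Each such outcome has probability $2^{-m}(1-o(1))$.
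- Otherwise the sets are disjoint and miss a class. This has probability at most $3^K\big(\frac{K-1}{2K}\big)^m=o(2^{-m})$.

Letting $m\to\infty$ shows that the point mass at $\{0\}$ lies in $\mathcal V$. Subtract it from the law of $A_m$, multiply by $2^m$, and take the limit again. It follows that the uniform law on the rays $\mathsf r_P$ lies in $\mathcal V$.

**Step 4: rays against stars.** For a set $J$ of classes and $a\in J$, define the *star*

$$C_{a,J}=\{z\in H:z_a\ge z_k\text{ for all }k\in J\}.$$

Its cost is $\delta_{|J|}$. A ray costs $n-\frac12$, and $\{0\}$ costs $n$. Say that $P$ *splits* $J$ if both $J\cap P$ and $J\setminus P$ are nonempty. For $A=\mathsf r_P$ and $B=C_{a,J}$ we find:

| Case | $A\cap B$ | $B-A$ | $\Delta(A,B)$ |
|---|---|---|---|
| $P$ does not split $J$ | $A$ | $B$ | $0$ |
| $P$ splits $J$, $a\in P$ | $A$ | $C_{a,J\cap P}$ | $\delta_{\lvert J\cap P\rvert}-\delta_{\lvert J\rvert}$ |
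| $P$ splits $J$, $a\notin P$ | $\{0\}$ | $B$ | $1/2$ |

In the second row, subtracting a multiple of the ray's generator removes exactly the constraints with $k\notin P$. In the third row, $-A\subset B$.

Pairing $P$ with $P^c$ gives, for $|J|=s$,

$$\sum_P\Delta(\mathsf r_P,C_{a,J})=2^{K-s}\Delta_s,\qquad
\Delta_s=\sum_{j=1}^{s-1}\binom{s-1}{j-1}\Big(\frac12+\delta_j-\delta_s\Big).$$

By (4),

$$\Delta_1=\Delta_2=\Delta_3=0,\qquad\Delta_4=\frac{15}2-7\delta_4<0.\tag{11}$$

**Step 5: isolating four classes.** Start from $sC_y$ and subtract $l$ independent uniform rays. The resulting cone $B_l$ has its law in $\mathcal V$. The ray law is symmetric and $\Delta(-A,-B)=\Delta(A,B)$, so we may take $s=+1$ when evaluating (10).

By the table, $B_l=C_{y,J_l}$ for a random set $J_l$. A fixed set of $j$ classes containing $y$ remains inside $J_l$ with probability $\beta_j^l$, where

$$\beta_j=1-\frac{2^{K-1}-2^{K-j}}{2^K-2}.$$

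These numbers are positive and strictly decreasing in $j$. So, as $l\to\infty$,

$$\mathbb P(|J_l|\ge5)=o(\beta_4^l),\qquad\mathbb P(|J_l|=4)\ge(1-o(1))\beta_4^l.$$

Let $A$ be one more independent uniform ray. By (11), $\mathbb E\Delta(A,B_l)<0$ for large $l$. This contradicts (10). ∎

## 4. Insights From a Clustered Model

Theorem 4 does not say how much the critical point can move. The simplest mixture in (6) already moves it by a polynomial factor. Take $m=1$ and $u_1=1$, so that the noise consists of tight clusters around antipodal centers $\pm\Gamma_g$.

Suppose one label appears in both clusters of an antipodal pair. In the limit of zero cluster width, its logit at $\Gamma_g$ must be both the largest and the smallest. All $K$ logits then agree, which uses up $K-1$ degrees of freedom. By the birthday effect, about $\sqrt K$ samples suffice to produce such a coincidence.

**Theorem 5.** *For every $K\ge2$, Gaussian noise has critical point*

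$$\lambda_K^{\rm G}\le\frac{2\log K+3/2}{K-1},$$

*while some family of symmetric Gaussian mixtures with $O(d)$ components has critical point*

$$\lambda_c\ge\frac1{8\sqrt K}.$$

*Proof.* We may compute $\delta_K$ in $\mathbb R^K$, since the condition that coordinate $y$ is largest is unchanged by adding a constant vector. Move $g_y$ to a level $h>0$, and lower every other coordinate above $h$ to $h$. Since $\mathbb E(g_k-h)_+^2\le\frac12e^{-h^2/2}$,

$$\delta_K\le1+h^2+\frac K2e^{-h^2/2}.$$

Taking $h^2=2\log K$ proves the first bound.

For the mixture, take $t=2\sqrt K$. The cone (5) of a block can be written as

$$\{(z,\zeta_1,\dots,\zeta_k):z+\eta\zeta_j\in s_jC_{y_j}\text{ for all }j\}.$$

As $\eta\to0$, every limit point has $z\in\bigcap_js_jC_{y_j}$. If some label occurs with both signs, this forces $z=0$. Fatou's lemma gives

$$\liminf_{\eta\to0}F(t)\ge n\,\mathbb P(\text{some label occurs with both signs}).$$

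The $2K$ signed labels have independent Poisson counts of mean $K^{-1/2}$. Since $1-e^{-x}\ge x/(1+x)$, we have $(1-e^{-1/\sqrt K})^2\ge1/(3K)$. The probability above is therefore at least $1-e^{-1/3}>1/4$. For small fixed $\eta$, Proposition 3 gives $\lambda_c\ge1/(4t)$. ∎

By Proposition 1, perfect generalization sets in at $N=O(\sqrt K\,d)$ for this clustered noise. Gaussian noise requires $N=\Omega(Kd/\log K)$.

## 5. Extensions to Noise Without Symmetry

With two classes, the random labels supply the random signs, so symmetry of the noise is unnecessary. With three classes it is needed.

**Proposition 6.** *For $K=3$, some family of Gaussian mixtures has a critical point different from $5/12$.*

*Proof.* Omit the signs, and apply (9) to $A=C_y$ and $B=C_{y'}$ with independent labels.

- If $y=y'$, the limit is $C_y\times H$, with cost $5/6$.
- If $y\ne y'$, it is a ray times a half-plane, with cost $3/2+1/2$.

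The expected limiting cost is $29/18$, whereas $2\delta_3=30/18$. Thus $c(\Sigma)\ne2\delta_3$ for some positive definite $2\times2$ matrix. Step 1 of Theorem 4, with the unsigned version of Proposition 3, finishes the proof. ∎

Classical results supply some bounds for every $K$. Any critical point is at least $1/K$, by Cover's theorem applied to the samples of two classes. Under symmetry it is at most $1/2$, by Wendel's theorem applied to each class against the rest. For symmetric noise and $K\ge3$, Theorem 2 raises the lower bound to $5/(4K)$, by restriction to three classes.

## 6. Discussion, Conclusions and Limitations

The distribution-free critical point of Beck et al. (2025) extends by exactly one class.

| Classes | Symmetric densities | All densities |
|---|---|---|
| $K=2$ | $1/2$ (Wendel) | $1/2$ (Cover) |
| $K=3$ | $5/12$ | depends on the distribution |
| $K\ge4$ | depends on the distribution | depends on the distribution |

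Three classes are special because any tie among three logits involves the maximum or the minimum. After averaging over signs, this expresses the constraint in terms of linear subspaces, as in (3). With four logits, a tie can occur in the middle.

**Limitations.** We locate the boundary between the generalizing and over-fitting phases, but do not estimate the grokking delay near it. We assume equally likely classes. Proposition 1 also uses a single shared signal weight, although the separability results do not involve the signal.

We do not know whether $K^{-1/2}$ is the largest possible order of the critical point. For general symmetric noise, there remains a gap between Theorem 5 and the upper bound $1/2$.

## References

- Amelunxen, Lotz, McCoy and Tropp (2014). Living on the edge: phase transitions in convex programs with random data. *Inf. Inference*.
- Arıkan (2009). Channel polarization. *IEEE Trans. Inf. Theory*.
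- Asgari, Montanari and Saeed (2025). Local minima of the empirical risk in high dimension: general theorems and convex examples. Preprint.
- Beck, Levi and Bar Sinai (2025). Grokking at the edge of linear separability. *ICML*; arXiv:2410.04489.
- Beck, Bar Sinai and Levi (2026). The implicit bias of logit regularization. arXiv:2602.12039.
- Bolthausen (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Commun. Math. Phys.*
- Chung, Lee and Sompolinsky (2018). Classification and geometry of general perceptual manifolds. *Phys. Rev. X*.
- Cover (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.*
- De Loera and Hogan (2020). Stochastic Tverberg theorems with applications in multiclass logistic regression, separability, and centerpoints of data. *SIAM J. Math. Data Sci.*
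- El Alaoui and Sellke (2022). Algorithmic pure states for the negative spherical perceptron. *J. Stat. Phys.*; arXiv:2010.15811.
- Gerl and Krey (1994). Storage capacity and optimal learning of Potts-model perceptrons by a cavity method. *J. Phys. A*.
- Gning and Dohmatob (2026). Statistical vignettes on the grokking phenomenon. arXiv:2610.18811.
- Kabluchko, Vysotsky and Zaporozhets (2017). Convex hulls of random walks, hyperplane arrangements, and Weyl chambers. *Geom. Funct. Anal.*
- Kashin (1977). Diameters of some finite-dimensional sets and classes of smooth functions. *Math. USSR Izv.*
- Loureiro, Sicuro, Gerbelot, Pacco, Krzakala and Zdeborová (2021). Learning Gaussian mixtures with generalized linear models. *NeurIPS*.
- Montúfar, Ren and Zhang (2022). Sharp bounds for the number of regions of maxout networks and vertices of Minkowski sums. *SIAM J. Appl. Algebra Geom.*
- Nadal and Rau (1991). Storage capacity of a Potts-perceptron. *J. Phys. I France*.
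- Power, Burda, Edwards, Babuschkin and Misra (2022). Grokking: generalization beyond overfitting on small algorithmic datasets. arXiv:2201.02177.
- Rangan, Schniter and Fletcher (2019). Vector approximate message passing. *IEEE Trans. Inf. Theory*.
- Szarek (1978). On Kashin's almost Euclidean orthogonal decomposition of $\ell_n^1$. *Bull. Acad. Polon. Sci.*
- van den Dries (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.
- Vedantam, Das and Lakshminarayanan (2026). On the dynamics of delayed generalization in linear models. arXiv:2602.08302.
- Wendel (1962). A problem in geometric probability. *Math. Scand.*
- Zaslavsky (1975). Facing up to arrangements. *Mem. Amer. Math. Soc.*

## Appendix A. A Random Subspace Against a Product of Cones

All columns of a logit matrix lie in the same subspace of $\mathbb R^N$. The usual conic kinematic formula, which rotates the whole space of matrices, therefore does not apply. We use a martingale form of message passing, following Bolthausen (2014) and El Alaoui and Sellke (2022), with Haar conditioning as in Rangan et al. (2019).

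Identify $H^m$ with the $m\times n$ matrices through an orthonormal basis of $H$. Let $\|V\|$ be the Frobenius norm and $\|V\|_1$ the sum of the row norms.

**Lemma 7.** *Let $(m_g,A_g,w_g)$, $g\le G$, be independent copies of a random triple $(m,A,w)$, where $A\subset H^m$ is a closed convex cone and $w\in H^m$. Assume that:*

1. *the law of the triple is invariant under permutations of the classes;*
2. *$0<\mathbb Em<\infty$ and $\mathbb E\|w\|^2<\infty$;*
3. *$\langle v,w\rangle\ge\|v\|_1$ for all $v\in A^*$.*

*Let $N=\sum_gm_g$. Given the triples, let $L\subset\mathbb R^N$ be a uniform subspace of prescribed dimension, with $\dim L/N\to\lambda\in(0,1)$ in probability as $G\to\infty$. Suppose*

$$\lambda>\rho:=\frac{\mathbb E\kappa(A)}{n\,\mathbb Em}.$$

*Then, with probability tending to one, no nonzero $V\in\prod_gA_g^*$ has all its columns in $L^\perp$.*

*Proof.* **A martingale in one block.** For random $U,V\in H^m$, put

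$$[U,V]=\frac{\mathbb E\langle U,V\rangle}{n\,\mathbb Em}.$$

A linear map of $H$ that commutes with all class permutations is scalar. So, if the joint law of $U,V$ is permutation invariant,

$$\mathbb E\,U^\top V=(\mathbb Em)\,[U,V]\,I_n.\tag{12}$$

All the variables below have this invariance.

Given the triple, let $(B_q)_{0\le q\le1}$ be standard Brownian motion in $H^m$. Projection onto a cone satisfies

$$[\Pi_AB_1,B_1]=[\Pi_AB_1,\Pi_AB_1]=1-\rho.$$

For $\theta\geq0$, define

$$M_q=\theta w+\frac{\mathbb E(\Pi_AB_1\mid m,A,w,B_q)}{1-\rho},\qquad Q_q=M_q-B_q.$$

By convexity, $M_q\in A+\theta w$.

The conditional mean of $B_q$ given $B_1$ is $qB_1$, so $[M_1,B_q]=q$. The martingale property then gives

$$[Q_q,B_{q'}]=0\qquad\text{for all }q,q'.\tag{13}$$

The function $\psi(q)=[Q_q,Q_q]$ is nondecreasing. At $\theta=0$ it has $\psi(1)=\rho/(1-\rho)$. Put $\tau^2=(1-\lambda)/\lambda$. Since $\lambda>\rho$, we can fix $\theta>0$ with $\tau^2\psi(1)<1$.

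Define

$$q_0=0,\qquad q_{j+1}=\tau^2\psi(q_j).$$

This sequence is nondecreasing and bounded by $1$, so its increments tend to zero. Set $D_0=Q_0$ and $D_j=Q_{q_j}-Q_{q_{j-1}}$. The $D_j$ are mutually orthogonal, and

$$\sigma_j^2:=[D_j,D_j]=(q_{j+1}-q_j)/\tau^2.$$

**Realizing the martingale in $L$.** Let $\Pi$ be the projection onto $L$. From now on, the same symbols denote the $N\times n$ matrices obtained by stacking all the blocks. We claim that independent Brownian increments can be coupled with $L$ so that, for each fixed $j$, in probability,

$$\lambda^{-1}\Pi D_j=D_j+B_{q_{j+1}}-B_{q_j}+o(\sqrt N).\tag{14}$$

We construct them inductively as $B_{q_{j+1}}-B_{q_j}=\tau\sigma_j\Xi_{j+1}$, with $\Xi_{j+1}$ standard Gaussian. If $\sigma_j=0$, then this and all later increments vanish, and (14) is immediate. So assume $\sigma_0,\dots,\sigma_j>0$.

Let $E_j$ be the span of the columns of $D_i$ and $\Pi D_i$ for $i<j$. It is $\Pi$-invariant and has bounded dimension. Given everything revealed so far, the restriction of $\Pi$ to $E_j^\perp$ is a uniform projection of rank $\dim L-O(1)$.

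By (12), (13) and the law of large numbers over blocks, the columns of

$$D_0/\sigma_0,\dots,D_j/\sigma_j,\ \Xi_1,\dots,\Xi_j$$

have Gram matrix $N(I+o(1))$. Together with (14) for $i<j$, this shows that the component $D'$ of $D_j$ orthogonal to $E_j$ is $D_j+o(\sqrt N)$.

Concentration on the sphere gives

$$N^{-1}D'^\top\Pi D'\to\lambda\sigma_j^2I_n.$$

Hence the component of $\Pi D'$ in the column span of $D'$ is $\lambda D'+o(\sqrt N)$. Since $\Pi^2=\Pi$, the remaining component has Gram matrix $N(\lambda(1-\lambda)\sigma_j^2I_n+o(1))$. Its conditional law is invariant under all rotations fixing $E_j$ and the columns of $D'$.

By polar decomposition, this remainder can be coupled to equal

$$\sqrt{\lambda(1-\lambda)}\,\sigma_j\Xi_{j+1}+o(\sqrt N),$$

where $\Xi_{j+1}$ is standard Gaussian given the past. The coupling uses only the past, $\Pi D_j$ and fresh randomness, so it reveals nothing further about $\Pi$. This proves (14).

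**Excluding dual vectors.** Summing (14) gives a matrix with columns in $L$:

$$Z:=\lambda^{-1}\Pi Q_{q_j}=M_{q_j}+(B_{q_{j+1}}-B_{q_j})+o(\sqrt N).$$

Let $V\in\prod_gA_g^*$ have its columns in $L^\perp$. Assumption 3 and Cauchy–Schwarz give

$$0=\langle V,Z\rangle\ge\theta\|V\|_1-\Big(\sqrt{n(q_{j+1}-q_j)}+o(1)\Big)\sqrt N\,\|V\|.\tag{15}$$

We now use Kashin's theorem (Kashin, 1977; Szarek, 1978). For fixed $\varepsilon>0$, with probability tending to one, every vector $v$ in a uniform subspace of $\mathbb R^N$ of codimension at least $\varepsilon N$ satisfies $\sqrt N\|v\|_2\le C_\varepsilon\|v\|_1$.

Applying this to the columns of $V$ gives $\sqrt N\|V\|\le C\|V\|_1$, with $C$ depending only on $\lambda$ and $K$. Fix $j$ so large that $C\sqrt{n(q_{j+1}-q_j)}<\theta$. Then (15) forces $V=0$. ∎

## Appendix B. Proof of Proposition 3

**Independent blocks.** First draw the $\Gamma_g$ with independent standard Gaussian entries. For a fixed $a$ near $1$, take a Poisson number $N$ of samples, with mean $a|t|G$. Grouping the samples by $g$ produces independent blocks with type counts $k_j\sim\mathrm{Poisson}(at_j)$.

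Condition on the counts. Before the signs are applied, the data matrix of a block has the law of $RX_g$, where $R=\Sigma_k^{1/2}$ and $X_g$ is standard Gaussian. The column span $L$ of the stacked $X_g$ is uniform. The training set is separable exactly when some matrix with columns in $L$ lies in the interior of

$$\prod_gA_g,\qquad A_g=R^{-1}\prod_js_jC_{y_j}.$$

**The hypotheses of Lemma 7.** Consider a block of size $h$. Let $\mathcal C=\prod_js_jC_{y_j}$, and let $w_0\in H^h$ have as its $j$th row the projection of $s_j\mathbf 1_{y_j}$ onto $H$.

Every $z\in C_y$ has $z_y\ge\|z\|/K$. Also $C_y^*\subset C_y$, because $C_y^*$ is generated by the vectors $\mathbf 1_y-\mathbf 1_k$. Hence $\langle v,w_0\rangle\ge\|v\|/K$ on both $\mathcal C$ and $\mathcal C^*$.

Since $A_g^*=R\,\mathcal C^*$, Assumption 3 holds for $A_g$ and for $A_g^*$, respectively, with

$$w=K\sqrt h\,\|R\|_{\rm op}R^{-1}w_0\qquad\text{and}\qquad w=K\sqrt h\,\|R^{-1}\|_{\rm op}Rw_0.$$

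The eigenvalues of $\Sigma_k$ lie between $\eta^2$ and $O(h)$, and $h$ is Poisson. This gives Assumption 2. Assumption 1 follows from the uniformity of the labels. None of these checks requires the signs to be random.

**The two phases.** The parameters of the lemma are

$$\lambda=\lim\frac dN=\frac{F(t)}{na|t|},\qquad\rho=\frac{F(at)}{na|t|}.$$

Both lie in $(0,1)$ for $a$ near $1$. The function $a\mapsto F(at)$ is nondecreasing, analytic and nonconstant, so it is strictly increasing.

If $a<1$, then $\lambda>\rho$. Lemma 7 excludes every nonzero vector of $\prod_gA_g^*$ with columns in $L^\perp$. By the separating hyperplane theorem, the training set is separable with probability tending to one.

If $a>1$, apply the lemma to $A_g^*$ and $L^\perp$. Their parameters satisfy $1-\lambda>1-\rho$. So, with probability tending to one, no nonzero matrix in $\prod_gA_g$ has its columns in $L$, and the training set is inseparable.

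**Fixing the distribution.** The probability of separability is nonincreasing in the sample size. The conclusions therefore pass from Poisson to deterministic sample sizes.

By a diagonal argument, there is a sequence $\varepsilon_d\to0$ for which they hold at the two sizes

$$\lfloor(1-\varepsilon_d)|t|G\rfloor\qquad\text{and}\qquad\lceil(1+\varepsilon_d)|t|G\rceil.$$

For each $d$, choose a realization of the $\Gamma_g$ whose sum of the two conditional failure probabilities is at most its mean. That sum tends to zero. By monotonicity in the sample size, the resulting deterministic family has critical point

$$\lim_{d\to\infty}\frac d{|t|G}=\frac{F(t)}{n|t|}.\qquad∎$$
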